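```latex
\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\pr}[1]{\mathbb{P}\!\left(#1\right)}
\newcommand{\defax}{\equiv\joinrel\equiv}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\CP}{\mathsf{C_{=}P}}
\newcommand{\SP}{\#\mathsf{P}}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\THR}{\mathsf{THR}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbb{S}}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\begin{document}

\title{The Complexity of Checking a Probability: \\
Exact Reductions for Bayesian Network Specifications \\ and Partition Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of deciding whether a probability, or a partition function,
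equals or exceeds a number given in the input. We prove a dichotomy for every fixed
finite set of nonnegative rational tables, and for every fixed quantifier-free
relational Bayesian network specification whose ground atoms may all be queried.
Either values can be computed in polynomial time, or each Boolean formula $\phi$ can be
turned, in polynomial time, into an instance and a nonconstant polynomial $p$ with
nonnegative coefficients such that the value of the instance is \emph{exactly}
$p(\#\phi)$. In the second case, checking a value is $\CP$-complete and comparing it
with a threshold is $\PP$-complete, both under many-one reductions. This case includes
problems that are easy to approximate, such as the ferromagnetic Ising model with a
fixed rational weight. We obtain the same conclusion, with $p$ of degree one, for a
fixed DL-Lite specification and for the permanent of $0/1$ matrices.
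\end{abstract}

\section{Introduction}

Cozman and Mau\'a \cite{CM} classify inference in Bayesian networks according to the
logical language in which a network is written. Their study insists on many-one
reductions, because Turing reductions cannot tell apart problems as different as
computing a probability and comparing it with a threshold. For the computation of
probabilities they similarly adopt \emph{weighted reductions}, where a count is
recovered from one probability by one multiplication.

This standard is demanding. Dichotomy theorems identify every fixed set of nonnegative
tables whose partition function is $\SP$-hard \cite{DG,BG,Bul,DR,CCL}, but their
hardness proofs evaluate many instances and then interpolate. They do not provide a
single instance whose value carries the answer. For many hard problems, moreover, a
weighted reduction should not be expected.

To see the difficulty, take a population in which each person supports a proposal with
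probability $1/2$. A conversation is calm when the two people agree, or when they are
lucky, which also has probability $1/2$:
\begin{equation}\label{eq:calm}
\mathsf{calm}(x,y) \leftrightarrow
\big((\mathsf{yes}(x) \leftrightarrow \mathsf{yes}(y)) \vee \mathsf{lucky}(x,y)\big).
\end{equation}
Up to a known factor, the probability that all conversations on a given list are calm
is the partition function of a ferromagnetic Ising model. It is $\SP$-hard to compute.
Yet it is never zero, and a randomized algorithm approximates it in polynomial time
\cite{JS}. So we cannot keep the configurations that represent solutions of a formula
and make all others negligible. Most of the probability comes from configurations that
mean nothing, and their total appears to be as hard to compute as the original problem.
If somebody announces the value of such a probability, is it even
$\mathsf{coNP}$-hard to check the announcement?

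We show that the meaningless configurations can be arranged so that their total is
known exactly. In this example, from a formula $\phi$ we construct a list of
conversations and two positive rationals $a$ and $b$ such that the probability equals
$a+b\cdot\#\phi$. Our main result is that an identity of this kind exists for every
fixed set of nonnegative rational tables on the hard side of the known dichotomy, with
an increasing polynomial of bounded degree in place of $a+bt$. Thus each of these
problems counts satisfying assignments, up to a known change of scale, and questions
about equality and order transfer through many-one reductions. The main tool that makes
the total computable is, perhaps unexpectedly in a hardness proof, lifted inference.

Section~\ref{sec:notation} fixes notation and defines our reductions.
Section~\ref{sec:tables} presents the main result and compares it with earlier work.
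Section~\ref{sec:relational} classifies quantifier-free specifications one by one, and
then looks at DL-Lite. Section~\ref{sec:permanent} treats the permanent, and
Section~\ref{sec:conclusion} lists some remaining questions.

\emph{Proofs are deferred to Appendix~\ref{app:proofs}.}

\section{Some notation, and a notion of reduction}\label{sec:notation}

A \emph{specification} $\bS$, in the sense of \cite{CM}, attaches to each relation $X$
of a finite vocabulary either an assessment $\pr{X(\vec x)=1}=\alpha$, with $\alpha$
rational, or a definition axiom $X(\vec x)\defax\psi(\vec x)$. Definitions are acyclic.
Relations with assessments are \emph{roots}. Over a finite domain the ground root atoms
are independent, and they determine all other ground atoms. We write
$\mathsf{Pr}_\bS$ for the function that receives a domain size, in unary, and a set
$\bQ$ of assignments to ground atoms, and returns $\pr{\bQ}$. The problem
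$\mathsf{QINF}[\bS]$ also receives assignments $\mathbf{E}$ and a rational $\gamma$,
and asks whether $\pr{\bQ|\mathbf{E}}>\gamma$. It belongs to $\PP$ for every
first-order specification \cite[Theorem 7]{CM}.

The number of satisfying assignments of a formula $\phi$ is $\#\phi$. The classes $\PP$
and $\CP$ consist, respectively, of the languages $\{\ell: g(\ell)>k(\ell)\}$ and
$\{\ell: g(\ell)=k(\ell)\}$, where $g\in\SP$ and $k$ is a polynomial-time function into
the nonnegative integers \cite{Simon,Wagner}. Note that $\CP$ contains
$\mathsf{coNP}$. For a rational-valued function $f$ we consider
\[
\EQ[f]=\{(\ell,\gamma): f(\ell)=\gamma\}, \qquad
\THR[f]=\{(\ell,\gamma): f(\ell)>\gamma\},
\]
where $\gamma$ is a rational written in binary. Completeness of a decision problem
always refers to polynomial-time many-one reductions.

\begin{Definition}
An \emph{exact reduction} from $g\in\SP$ to $f$ is a polynomial-time algorithm that
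maps $\ell$ to an input $\ell'$ and a nonconstant polynomial $p$, with nonnegative
rational coefficients, such that
\[
f(\ell')=p(g(\ell)).
\]
The reduction is \emph{affine} if $p$ always has degree one. The function $f$ is
\emph{exactly hard} if every function in $\SP$ has an exact reduction to it.
\end{Definition}

The polynomial $p(t)=t$ gives a parsimonious reduction, and $p(t)=bt$ gives a weighted
reduction \cite{BDG}. The constant term is what we need to add. Indeed, a weighted
reduction from $\#\phi$ to a function that never vanishes would decide satisfiability
through its multiplier alone.

\begin{Proposition}\label{prop:transfer}
Suppose $f$ is a function in $\SP$ divided by a polynomial-time computable positive
integer. If $f$ is exactly hard, then $\EQ[f]$ is $\CP$-complete and $\THR[f]$ is
$\PP$-complete.
\end{Proposition}

All functions studied below have this form, as one sees by clearing denominators.

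A nonnegative matrix is \emph{block-rank-one} if any two of its rows are proportional
or have disjoint supports. The same condition on columns is equivalent. The support of
such a matrix is \emph{rectangular}: if three entries of a $2\times2$ submatrix are
positive, so is the fourth.

\section{Fixed sets of tables: Exact hardness}\label{sec:tables}

\subsection{One table}

Take a nonnegative matrix $M$, and a bipartite graph $G$ with a designated left side.
Define
\[
Z_M(G)=\sum_{x}\ \prod_{uv\in E(G)} M(x_u,x_v),
\]
where $x$ gives a row to each left vertex $u$ and a column to each right vertex $v$.
When $M$ is symmetric, the same expression defines $Z_M$ on all graphs. The following
is our central result.

\begin{Theorem}\label{thm:matrix}
Fix a nonnegative rational matrix $M$ that is not block-rank-one. Then $Z_M$ is exactly
hard, even on connected simple bipartite graphs. The degree of the polynomial is
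bounded in terms of $M$, and the reduction is affine if $M$ has two rows.
\end{Theorem}

\begin{Example}
The matrix $\left(\begin{smallmatrix}\lambda&1\\1&\lambda\end{smallmatrix}\right)$,
with rational $\lambda>1$, gives the ferromagnetic Ising model.
Expression~(\ref{eq:calm}) corresponds to $\lambda=2$. The matrix
$\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ counts independent sets in
bipartite graphs. In both cases we get affine reductions, and checking a value is
$\CP$-complete. $\Box$
\end{Example}

The idea of the proof is as follows. We represent a sign $\pm1$ by the order in which a
pair of vertices holds two reference values, and give sign $0$ to a pair that holds
anything else. We build a gadget $\Gamma_0$ that ignores the order within pairs. For
each $\pm1$-valued function $f$ of six signs, we also build a gadget with the exact
value
\begin{equation}\label{eq:idea}
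\Gamma_f=\Gamma_0\cdot(1+\rho f),
\end{equation}
where $\rho\geq0$, and $f$ is read as $0$ when some sign is $0$. We put gadgets
$\Gamma_f$ on a few tuples of pairs, as dictated by $\phi$, and $\Gamma_0$ on all other
tuples. The factors $\Gamma_0$ then form an exchangeable model, whose partition
function is computable in polynomial time. The functions $f$ are chosen so that, on
expanding the product, only the empty term and the full term survive.

The difficulty is to obtain Expression~(\ref{eq:idea}) from one arbitrary table, with
no negative weights and no way of forcing a value on a vertex. We use an alternating
product of gadgets that is exactly $1$ whenever certain vertices hold equivalent
values. This product can collapse to $1$ everywhere when the table behaves as a tensor
product. So we first factor the partition function, and this is where polynomials of
higher degree come from.

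\subsection{Any finite set of tables}

Now fix a finite set $\mathcal{F}$ of functions $D^r\to\mathbb{Q}_{\geq0}$, of any
arities, over a finite set $D$. An instance applies functions from $\mathcal{F}$ to
tuples of variables. Its value $Z_\mathcal{F}$ is the sum, over all assignments, of the
product of these functions. This is the normalizing constant of a Markov network, also
known as a weighted counting constraint satisfaction problem.

Following Cai, Chen and Lu \cite{CCL}, call $\mathcal{F}$ \emph{balanced} if the
following holds for every instance and every partition of its variables into three
groups, the first two nonempty: summing out the third group leaves a block-rank-one
matrix, indexed by assignments to the first two. They prove that $Z_\mathcal{F}$ is
computable in polynomial time when $\mathcal{F}$ is balanced, that it is otherwise
$\SP$-hard under Turing reductions, and that balance is decidable. We keep their
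algorithm and strengthen the other half.

\begin{Theorem}\label{thm:tables}
Fix a finite set $\mathcal{F}$ of nonnegative rational tables. If $\mathcal{F}$ is
balanced, then $Z_\mathcal{F}$ is computable in polynomial time. Otherwise
$Z_\mathcal{F}$ is exactly hard, $\EQ[Z_\mathcal{F}]$ is $\CP$-complete, and
$\THR[Z_\mathcal{F}]$ is $\PP$-complete.
\end{Theorem}

Some comments on related work are in order.

\paragraph{Equality of counts}
The closest results that we know are due to Curticapean and to Chan and Pak.
Curticapean \cite{Cur} writes a count as the difference between the numbers of perfect
matchings of two graphs, and concludes that testing equality of two such numbers is
$\CP$-complete. There both numbers are hard to compute, whereas we need one of them to
be known. Chan and Pak \cite{CPak} show that many equality problems, including that
for independent sets in bipartite graphs, lie outside the polynomial hierarchy unless
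it collapses. When no parsimonious reduction is available their argument guesses the
count, so it does not give many-one hardness.

\paragraph{Thresholds}
Cozman and Mau\'a obtain many-one $\PP$-hardness for conjunctive specifications by
choosing extreme probabilities that make unwanted configurations negligible
\cite[Theorem 2]{CM}. As we noted, approximation algorithms stand in the way of that
strategy in general. It also matters that $\gamma$ is part of the input. Akmal and
Williams \cite{AW} show that one can decide in polynomial time whether a $k$CNF formula
is satisfied by at least a fixed fraction of assignments.

\paragraph{Borrowed ideas}
Summing an exchangeable model by counting how many objects hold each value is standard
in lifted inference \cite{VdB}. Pairs whose swaps can be detected only globally recall
the construction of Cai, F\"urer and Immerman \cite{CFI}. The block-rank-one criterion
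is due to Bulatov and Grohe \cite{BG}; our proof does not use their hardness theorem.

\section{The complexity of a fixed relational specification}\label{sec:relational}

\subsection{Quantifier-free specifications and plates}

A specification is \emph{quantifier-free} if its definitions use only Boolean operators
and equality, and each logical variable in a body appears in the head. Plate models can
be written in this way with the help of auxiliary roots. Cozman and Mau\'a show that
\emph{some} quantifier-free specification has $\PP$-complete query complexity
\cite[Theorem 15]{CM}, and evidence on binary relations is a known source of hardness
\cite{VD}. We determine what happens for \emph{each} specification. As in \cite{CM}, a
query may assign either truth value to any ground atom, auxiliary ones included.

Theorem~\ref{thm:tables} does not apply directly. Random variables are now indexed by
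tuples of individuals, so they cannot be connected at will. For a set $U$ of
individuals, let $\omega_U$ list the values of the root atoms whose arguments all lie
in $U$.

\begin{Definition}
A quantifier-free specification is \emph{balanced} if, for every domain, every set
$\bQ$ of assignments, and all sets $U,W$ of individuals, the matrix with entries
$\pr{\omega_U=u,\ \omega_W=w,\ \bQ}$ is block-rank-one.
\end{Definition}

\begin{Theorem}\label{thm:qf}
Fix a quantifier-free specification $\bS$, with relations of any arities. If $\bS$ is
balanced, then $\mathsf{Pr}_\bS$ is computable in polynomial time. Otherwise
$\mathsf{Pr}_\bS$ is exactly hard, $\EQ[\mathsf{Pr}_\bS]$ is $\CP$-complete, and
$\mathsf{QINF}[\bS]$ is $\PP$-complete even with empty $\mathbf{E}$.
\end{Theorem}

\begin{Example}
Let $X(x,y,z)\defax r(x,y)\oplus r(y,z)\oplus r(x,z)$ and $\pr{r(x,y)=1}=\alpha$. If
$\alpha=1/2$, every satisfiable query leaves a uniform distribution on an affine space
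over the two-element field, so the specification is balanced. If $\alpha=1/3$, the
assignment $X(a,b,c)=0$ couples $r(a,b)$ with $r(b,c)$ through a positive matrix of
rank two. The sets $U=\{a,b\}$ and $W=\{b,c\}$ then witness hardness. $\Box$
\end{Example}

\subsection{A description logic}

The language $\mathsf{DLLite^{nf}}$ allows conjunctions of unary atoms and of formulas
$\exists y: r(x,y)$ and $\exists y: r(y,x)$. The summary table in \cite{CM} lists its
query complexity as $\PP$-complete, although the accompanying hardness argument takes
the specification as part of the input. Theorem~\ref{thm:matrix} supplies a fixed
specification.

\begin{Theorem}\label{thm:dl}
There is a $\mathsf{DLLite^{nf}}$ specification $\bS$ such that $\mathsf{Pr}_\bS$ is
exactly hard under affine reductions, using only negative assignments. Hence
$\EQ[\mathsf{Pr}_\bS]$ is $\CP$-complete and $\mathsf{QINF}[\bS]$ is $\PP$-complete.
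\end{Theorem}

\section{An excursion into permanents}\label{sec:permanent}

Valiant's reduction to the $0/1$ permanent \cite{Val}, in the single-call form due to
Zank\'o \cite{Zanko}, reads its answer modulo a large integer. This loses both order
and equality. The permanent is not covered by Theorem~\ref{thm:tables}, but the same
plan applies to it, with the all-ones matrix as the exchangeable model.

\begin{Theorem}\label{thm:per}
The permanent of $0/1$ matrices is exactly hard under affine reductions. Deciding
whether such a permanent equals a given integer, or whether two such permanents are
equal, is $\CP$-complete. Deciding whether it exceeds a given integer is
$\PP$-complete.
\end{Theorem}

Curticapean's theorem concerns general graphs, and he reports that his method did not
extend to bipartite ones \cite{Cur}. For the two equality problems in
Theorem~\ref{thm:per}, Chan and Pak obtain the weaker conclusion that they lie outside
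the polynomial hierarchy unless it collapses \cite[Theorem 4.2 and its proof]{CPak}.

Table~\ref{tab:results} gathers our results.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Function & Degree of $p$ & $\EQ$ & $\THR$ \\ \hline\hline
$Z_\mathcal{F}$, balanced & --- & $\mathsf{P}$ & $\mathsf{P}$ \\ \hline
$Z_\mathcal{F}$, not balanced & bounded & $\CP$ & $\PP$ \\ \hline
$\mathsf{Pr}_\bS$, quantifier-free and balanced & --- & $\mathsf{P}$ & $\mathsf{P}$ \\ \hline
$\mathsf{Pr}_\bS$, quantifier-free and not balanced & bounded & $\CP$ & $\PP$ \\ \hline
$\mathsf{Pr}_\bS$, for $\bS$ in Theorem~\ref{thm:dl} & $1$ & $\CP$ & $\PP$ \\ \hline
Permanent of $0/1$ matrices & $1$ & $\CP$ & $\PP$ \\ \hline
\end{tabular}
\caption{Results for fixed nonnegative rational parameters, with $\gamma$ in the input.
Entries $\mathsf{P}$ denote membership; entries $\CP$ and $\PP$ denote many-one
completeness. The first row follows from \cite{CCL}.}
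\label{tab:results}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For fixed nonnegative rational tables and for fixed quantifier-free specifications, we
have shown that nothing is lost by demanding many-one reductions. Whenever balance
fails, a single value encodes an arbitrary $\SP$ count through a known increasing
polynomial. This holds even when the value is easy to approximate.

Several questions remain. Our graphs have unbounded degree, and we do not know whether
exact hardness persists in general under a degree bound. We do not know when the
polynomial can be made affine, beyond the cases given here. We have not given a
procedure that decides balance of a specification. Finally, it would be useful to
classify specifications with quantifiers, and specifications in which some roots can
never be observed.

\appendix
\section{Proofs}\label{app:proofs}

\setcounter{Proposition}{0}
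\setcounter{Theorem}{0}

\begin{Proposition}
Suppose $f$ is a function in $\SP$ divided by a polynomial-time computable positive
integer. If $f$ is exactly hard, then $\EQ[f]$ is $\CP$-complete and $\THR[f]$ is
$\PP$-complete.
\end{Proposition}
\begin{proof}
Membership follows by multiplying $\gamma$ by the denominator of $f$. The polynomial
$p$ of an exact reduction is strictly increasing on $[0,\infty)$. So $g(\ell)$ compares
with $k(\ell)$ exactly as $f(\ell')$ compares with $p(k(\ell))$.
\end{proof}

By the parsimonious form of the Cook--Levin theorem, it suffices from now on to reduce
from $\#\phi$, where $\phi$ is in 3CNF with $n$ propositions and $m$ clauses. With the
usual padding, every proposition occurs, every clause has three distinct propositions,
and $m$ is even and at least $4$.

\subsection{Factoring a partition function}

In this subsection $A$ is a symmetric matrix with positive rational entries, indexed by
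a set $D$, and $a(x,y)=\log A(x,y)$. Graphs may have loops and parallel edges; a loop
adds two to the degree. Elements of $D$ are \emph{twins}, written $x\approx x'$, if
their rows are proportional. We write $A[S]$ for the principal submatrix on $S$.

A \emph{gadget} is a graph with a list of distinct vertices, its \emph{terminals}. It
defines a positive function of the values of the terminals: multiply the entries of $A$
along the edges, and sum over the values of the other vertices. We use one symbol for a
gadget and its function. Gluing gadgets along their terminals multiplies their
functions. We will also use the following fact.
\begin{quote}
(T) If the value of a terminal of degree $\delta$ is replaced by a twin whose row is
$c$ times as large, then the function is multiplied by $c^\delta$.
\end{quote}

Let $\mathcal{G}_r$ consist of the positive real multiples of the functions on $D^r$
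that arise from gadgets by fixing the values of all but $r$ terminals. Values are fixed
only in the analysis, never in the reduction. The set $\mathcal{G}_r$ is a monoid under
pointwise multiplication. Let $V_r$ be the space of all $f:D^r\to\mathbb{R}$ such that
$\sum_x k(x)f(x)=0$ for every integer vector $k$ that satisfies
$\prod_x F(x)^{k(x)}=1$ for all $F\in\mathcal{G}_r$. This space contains $\log F$ for
every $F\in\mathcal{G}_r$. In particular it contains the constants, and $a\in V_2$. As
it is a finite-dimensional linear space, it is closed under limits.

\begin{Lemma}\label{lem:closure}
(a) A polynomial in the entries of $F$ that vanishes on $\mathcal{G}_r$ vanishes at
$e^f$ for every $f\in V_r$.
(b) The spaces $V_r$ are closed under adding, permuting, identifying and fixing
arguments, and under the map $f\mapsto\log\sum_y e^{f(\cdot,y)}$.
\end{Lemma}
\begin{proof}
(a) Each monomial is a character of the monoid $\mathcal{G}_r$, and distinct characters
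are linearly independent. So the coefficients sum to zero within each group of
monomials that agree on $\mathcal{G}_r$. By the definition of $V_r$, monomials in one
group also agree at $e^f$.

(b) Each operation is polynomial in $e^f$ and maps $\mathcal{G}_r$ into some
$\mathcal{G}_{r'}$. The equations defining $V_{r'}$ are equalities between monomials
after exponentiation. Compose them with the operation and apply (a).
\end{proof}

Call an equivalence relation $\theta$ on $D$ \emph{good} if it relates all twins and,
for every $r$, each function on $D^r$ that depends only on the $\theta$-classes of its
arguments is in $V_r$. Call $A$ \emph{prime} if $\approx$ is good and has at least two
classes.

\begin{Lemma}\label{lem:good}
(a) The intersection of all good relations is $\approx$.
(b) Let $\theta$ and $\eta$ be good, let $f\in V_s$, and draw $y\in D^s$ with
probability proportional to $e^{f(y)}$. If the tuple of $\theta$-classes of $y$ and its
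tuple of $\eta$-classes are dependent, then $\theta\cap\eta$ is good.
\end{Lemma}
\begin{proof}
(a) Regard each column $a(\cdot,y)$ as a point of $\mathbb{R}^D$ modulo constants. Two
columns give the same point exactly when they are twins. Take an edge of the convex
hull of these points. Let $y_0$ give one of its endpoints, and let $y_1$ give the next
of the points along it.

Choose a linear functional that is maximized on the hull exactly along this edge, and
perturb it slightly in favor of $y_0$. This gives a function
$\lambda(y)=\sum_x\alpha_x a(x,y)$ whose largest value is taken exactly at the twins of
$y_0$, and whose second largest is taken exactly at the twins of $y_1$. Let $\kappa>0$
be the gap between the two values, and put $h=a(\cdot,y_1)-a(\cdot,y_0)$. For real
$s_1,\dots,s_r,t$, Lemma~\ref{lem:closure} shows that
\[
\log\sum_y\exp\Big(t\lambda(y)+\sum_i s_i\,a(x_i,y)\Big)
\]
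is in $V_r$. As $t\to\infty$, this function equals
\[
c(t)+\sum_i s_i\,a(x_i,y_0)+Ce^{-\kappa t}\exp\Big(\sum_i s_i\,h(x_i)\Big)
+o(e^{-\kappa t}),
\]
where $c(t)$ and $C>0$ do not depend on $x$. Subtract the first two terms, multiply by
$e^{\kappa t}$, and take the limit. We find that $\exp(\sum_i s_ih(x_i))\in V_r$. These
exponentials span all functions of $(h(x_1),\dots,h(x_r))$, and $h$ is constant on twin
classes. Hence the relation $h(x)=h(x')$ is good.

Now suppose every good relation relates $x$ and $x'$. Then the linear functional that
sends column $y$ to $a(x,y)-a(x',y)$ is constant along every edge of the hull. It is
therefore constant on the hull, so $x\approx x'$.

(b) There are indicator functions $I(y)$ and $I'(y)$, depending on $\theta$-classes and
on $\eta$-classes respectively, with nonzero covariance. Take any functions $\alpha$
and $\beta$ on $D^r$ that depend on $\theta$-classes and on $\eta$-classes
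respectively. For all real $t,t'$, the function
\[
\log\sum_y\exp\big(f(y)+t\,\alpha(x)I(y)+t'\beta(x)I'(y)\big)
\]
is in $V_r$. So is its mixed derivative at $t=t'=0$, which is
$\alpha(x)\beta(x)\operatorname{Cov}(I,I')$. The products $\alpha\beta$ span the
functions of $(\theta\cap\eta)$-classes.
\end{proof}

\begin{Lemma}\label{lem:factor}
There are prime principal submatrices $A_1,\dots,A_k$ of $A$, and a positive
rational-valued function $\tau$ computable in polynomial time, such that
$Z_A(G)=\tau(G)\prod_i Z_{A_i}(G)$ for every graph $G$. If $A$ has rank at least two,
then $k\geq1$.
\end{Lemma}
\begin{proof}
We use induction on $|D|$, and show also that $\tau$ depends only on the degree
sequence. Fix $o\in D$. If $A$ has rank one, take $k=0$ and
\[
\tau(G)=Z_A(G)=A(o,o)^{-|E(G)|}\prod_v\sum_x A(x,o)^{\deg v}.
\]
If $A$ is prime, take $A_1=A$ and $\tau=1$.

Otherwise let $\theta$ be a good relation with as many classes as possible. Let
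$\eta_1,\dots,\eta_l$ be the good relations that do not contain $\theta$. By
Lemma~\ref{lem:good}(a), $\theta$ has at least two classes, and $l\geq1$ because
$\theta$ differs from $\approx$. Let $S$ and $T_i$ be the classes of $o$ under $\theta$
and $\eta_i$, and put $T=\bigcap_i T_i$. Both $S$ and $T$ are proper subsets of $D$. By
Lemma~\ref{lem:good}(a) again, $S\cap T$ is the twin class of $o$.

Let $G$ have $s$ vertices. Draw $y\in D^s$ with probability proportional to $e^{f(y)}$,
where $f(y)=\sum_{uv\in E(G)}a(y_u,y_v)$. By the choice of $\theta$, the relation
$\theta\cap\eta_i$ is not good. Apply Lemma~\ref{lem:good}(b) to
$f+t\sum_{j<i}\mathbf{1}[y\in T_j^s]$, which is in $V_s$, and let $t\to\infty$. It
follows that the events $y\in S^s$ and $y\in T_i^s$ are independent, given that
$y\in T_j^s$ for all $j<i$. Using this for $i=1,\dots,l$ gives
$\pr{y\in S^s\mid y\in T^s}=\pr{y\in S^s}$. That is,
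\[
Z_A(G)=\frac{Z_{A[S]}(G)\,Z_{A[T]}(G)}{Z_{A[S\cap T]}(G)}.
\]
The matrix in the denominator has rank one, and induction applies to the other two.

Finally, suppose $k=0$. A cycle of length four has the same degrees as two disjoint
double edges. So $\operatorname{tr}A^4=(\operatorname{tr}A^2)^2$, and $A$ has only one
nonzero eigenvalue, counted with multiplicity.
\end{proof}

\subsection{Gadgets that agree exactly}

Fix a finite nonempty family $\mathcal{A}$ of prime matrices. Let $q\geq2$ be the
largest number of twin classes of a member, attained by $A_*$. The gadgets built here
are the same graphs for all members of $\mathcal{A}$.

A \emph{frame} is a tuple $z=(z_1,\dots,z_q)$ of vertices, and a \emph{pair} is a tuple
$b=(u,u')$ of two further vertices. We use the same letters for their values. The frame
is \emph{full} if no two of its values are twins; it then meets every twin class.
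Define the \emph{sign} of a pair by
\[
s(b)=\begin{cases}
+1 & \text{if $z$ is full, $u\approx z_1$ and $u'\approx z_2$,}\\
-1 & \text{if $z$ is full, $u\approx z_2$ and $u'\approx z_1$,}\\
0 & \text{otherwise.}
\end{cases}
\]
Swapping the two values of a pair negates its sign.

\begin{Lemma}\label{lem:detect}
There are gadgets $H_+$ and $H_-$, whose terminals are a frame and eight pairs, with
the following properties for every $A\in\mathcal{A}$. The ratio $H_+/H_-$ is $1$ unless
all eight signs are $+1$. When they are, the ratio is a number $R(z)$ that depends only
on $A$ and $z$. For $A_*$, some full frame has $R(z)\neq1$.
\end{Lemma}
\begin{proof}
Write $b_i=(u_i,u_i')$. Form a list $L$ of \emph{tests}, each consisting of two
terminals: $(z_i,z_j)$ for $i<j$, $(u_i,z_j)$ for $j\neq1$, and $(u_i',z_j)$ for
$j\neq2$. As $A$ has at most $q$ twin classes, all signs are $+1$ exactly when no test
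holds two twins.

Let $K$ be a gadget, to be chosen below, whose terminals are $x=(z,b_1,\dots,b_8)$ and
one more vertex $y$. For $\sigma\subseteq L$, select the second terminal of each test
in $\sigma$ and the first terminal of each other test. For each test, add an edge from
$y$ to the selected terminal. Then make $y$ an internal vertex, and call the result
$K_\sigma$. Define
\[
H_+=\prod_{|\sigma|\text{ even}}K_\sigma,\qquad
H_-=\prod_{|\sigma|\text{ odd}}K_\sigma .
\]
Suppose test $e$ holds twins. Then $K_{\sigma\cup\{e\}}(x)=cK_\sigma(x)$ for all
$\sigma\subseteq L\setminus\{e\}$, with one constant $c$. Half of these sets $\sigma$
are even, because $|L|\geq2$. Hence $H_+(x)=H_-(x)$. The same counting shows that each
terminal has equal degrees in $H_+$ and $H_-$. By (T), the ratio depends only on the
twin classes of the terminals. When all signs are $+1$, these classes are determined
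by~$z$.

It remains to choose $K$. Work with $A_*$, and fix values $x$ with all signs $+1$. Let
$(v_e,v_e')$ be the values in test $e$. Put
\[
h_e=a(v_e',\cdot)-a(v_e,\cdot),\qquad
\Lambda_\sigma(F)=\sum_y F(y)\Big(\prod_{e\in L}A_*(v_e,y)\Big)
\exp\Big(\sum_{e\in\sigma}h_e(y)\Big),
\]
so that $K_\sigma(x)=\Lambda_\sigma(K(x,\cdot))$. Each $h_e$ is constant on twin
classes, but is not constant.

The frame contains a twin of every value. By (T), each member of $\mathcal{G}_1$ is
therefore a multiple of $K(x,\cdot)$ for some $K$: identify each fixed terminal with
the appropriate frame vertex. Suppose that $H_+(x)=H_-(x)$ for every $K$. Then the
homogeneous identity
\begin{equation}\label{eq:forms}
\prod_{|\sigma|\text{ even}}\Lambda_\sigma(F)=\prod_{|\sigma|\text{ odd}}\Lambda_\sigma(F)
\end{equation}
holds on $\mathcal{G}_1$. By Lemma~\ref{lem:closure}, it holds whenever
$\log F\in V_1$. As $A_*$ is prime, we may take $F(y)=X_{[y]}/\prod_e A_*(v_e,y)$, with
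an arbitrary positive number $X_c$ for each twin class $c$. Then
\[
\Lambda_\sigma(F)=\sum_c |c|\,X_c\exp\Big(\sum_{e\in\sigma}h_e(c)\Big),
\]
and Expression~(\ref{eq:forms}) is an identity between products of linear forms in the
$X_c$.

Two of these forms are proportional only if their sums $\sum_{e\in\sigma}h_e$ differ by
a constant. Choose a linear functional $\lambda$ that vanishes on constants and on no
$h_e$. The set $\{e:\lambda(h_e)>0\}$ is the unique maximizer of
$\lambda(\sum_{e\in\sigma}h_e)$, so its form is proportional to no other. That form
divides only one side of Expression~(\ref{eq:forms}), contradicting unique
factorization.
\end{proof}

Components of $K$ without terminals cancel in $H_+/H_-$, so we delete them. Every vertex
of the gadgets below is then connected to a terminal.

\begin{Lemma}\label{lem:program}
There are gadgets $\Gamma_0$, and $\Gamma_f$ for each $f:\{\pm1\}^6\to\{\pm1\}$, whose
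terminals are a frame and six pairs, with the following properties for every
$A\in\mathcal{A}$. The function $\Gamma_0$ is invariant under swapping the values of
any pair, and
\[
\Gamma_f=\Gamma_0\cdot\big(1+\rho(z)\,f(s(b_1),\dots,s(b_6))\big),
\]
where $f$ is read as $0$ if some argument is $0$. Here $\rho(z)$ is a nonnegative
rational that does not depend on $f$. For $A_*$, it is positive on some full frame.
\end{Lemma}
\begin{proof}
For $\epsilon\in\{\pm1\}^8$, let $H_\pm^\epsilon$ be $H_\pm$ with the terminals of pair
$i$ exchanged whenever $\epsilon_i=-1$. For $\nu:\{\pm1\}^8\to\{-1,0,1\}$, consider the
gadgets
\[
B=\prod_\epsilon H_+^\epsilon H_-^\epsilon,\qquad
B_\nu=\prod_\epsilon (H_+^\epsilon)^{1+\nu(\epsilon)}(H_-^\epsilon)^{1-\nu(\epsilon)}.
\]
The function $B$ is invariant under all swaps. By Lemma~\ref{lem:detect}, $B_\nu=B$ if
some sign is zero. Otherwise $B_\nu=B\cdot R^{\nu(s)}$, where $s$ is the vector of
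signs and $R=R(z)$.

Obtain $\Gamma_0$ and $\Gamma_f$ from $B_\nu$ by making $b_7$ and $b_8$ internal, using
respectively
\[
\nu(s)=\frac{s_7+s_8}{2}\qquad\text{and}\qquad
\nu(s)=s_7\cdot\frac{1+f(s_1,\dots,s_6)}{2}.
\]
If one of the first six signs is zero, both gadgets equal $\sum_{b_7,b_8}B$. Suppose
none is zero. Let $\beta>0$ be the sum of $B$ over the values of $(b_7,b_8)$ with signs
$(+1,+1)$. By invariance, each other choice of two nonzero signs gives the same sum.
Let $\beta'$ be the sum of $B$ over the values with some zero sign. Then
\[
\Gamma_0=\beta'+\beta(R+R^{-1}+2),\qquad
\Gamma_f=\beg{cases}
\beta'+2\beta(R+R^{-1}) & \text{if } f=+1,\\
\beta'+4\beta & \text{if } f=-1.
\end{cases}
\]
In both cases $\Gamma_f=\Gamma_0+f\beta(R+R^{-1}-2)$.

The numbers $\beta$ and $\beta'$ are invariant under swaps, hence so is $\Gamma_0$. By
(T), the ratio $\beta'/\beta$ is also unchanged when a terminal value is replaced by a
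twin. It therefore depends only on $z$. So we may take
\[
\rho(z)=\frac{R+R^{-1}-2}{\beta'/\beta+R+R^{-1}+2}
\]
for full frames, and $\rho(z)=0$ for the others. This is nonnegative, and it is
positive when $R\neq1$.
\end{proof}

\subsection{The reductions for fixed tables}

\begin{Theorem}
Fix a nonnegative rational matrix $M$ that is not block-rank-one. Then $Z_M$ is exactly
hard, even on connected simple bipartite graphs. The degree of the polynomial is
bounded in terms of $M$, and the reduction is affine if $M$ has two rows.
\end{Theorem}
\begin{proof}
Delete the zero rows of $M$; they contribute nothing on graphs without isolated
vertices. Now $MM^{\mathsf T}$ is symmetric with positive diagonal. For a large fixed
$k\geq2$, the matrix $C=(MM^{\mathsf T})^k$ is thus a direct sum of blocks $C_i$ with
positive entries. Two rows of $M$ are neither proportional nor orthogonal, so some
block of $MM^{\mathsf T}$ has rank at least two. Powers of a symmetric matrix keep its
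rank, so the same holds for $C$.

Replacing each edge of a connected graph $G$ by a path with $2k$ edges gives a
connected simple bipartite graph $G'$ with
\[
Z_M(G')=Z_C(G)=\sum_i Z_{C_i}(G).
\]
By Lemma~\ref{lem:factor}, write $Z_{C_i}=\tau_i\prod_l Z_{A_{il}}$. Let $\mathcal{A}$
be the nonempty family of all the $A_{il}$, and take its gadgets from
Lemma~\ref{lem:program}. All of these objects are fixed.

Given $\phi$, introduce $N=n+2m$ variables with values in $\{\pm1\}$: one per
proposition, and two variables $t_j,e_j$ per clause. With $e_{m+1}=e_1$, define
\[
f_j=e_je_{j+1}\cdot\begin{cases}
1 & \text{if clause $j$ is satisfied,}\\
t_j & \text{otherwise.}
\end{cases}
\]
Each $f_j$ has six distinct arguments, and different $f_j$ have different tuples of
arguments. For uniformly random signs and $J\subseteq\{1,\dots,m\}$,
\begin{equation}\label{eq:allornone}
\mathbb{E}\prod_{j\in J}f_j=\begin{cases}
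1 & \text{if } J=\emptyset,\\
2^{-n}\#\phi & \text{if } J=\{1,\dots,m\},\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
Indeed, in the last case some $e_j$ occurs exactly once in the product. In the second
case the $e_j$ cancel, and averaging over the $t_j$ leaves the indicator of $\phi$.

Build $G$ as follows. Take one frame, and one pair for each of the $N$ variables. Join
$z_1$ to each of the other vertices just created. For every ordered tuple of six
distinct pairs, attach a fresh gadget to the frame and to those pairs. Use
$\Gamma_{f_j}$ if the tuple is the argument tuple of $f_j$, and $\Gamma_0$ otherwise.
The graph is connected and has size $O(N^6)$.

Fix $A\in\mathcal{A}$, and let $x$ range over the values of the frame and the pairs.
Let $w(x)>0$ be the weight that $x$ would have if every gadget were $\Gamma_0$. Then
\[
Z_A(G)=\sum_x w(x)\prod_{j=1}^m\big(1+\rho(z)f_j\big)
=\sum_J\sum_x w(x)\,\rho(z)^{|J|}\prod_{j\in J}f_j ,
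\]
where $f_j$ is evaluated at the signs of its pairs. As $w$ is invariant under swaps, we
may average each term over independent random swaps of all pairs. If some pair used by
$J$ has sign zero, the term stays zero. Otherwise the signs used by $J$ become uniform,
and Expression~(\ref{eq:allornone}) applies. The full set $J$ uses every pair, so
\[
Z_A(G)=T_A+U_A\cdot\#\phi,\qquad
T_A=\sum_x w(x),\qquad
U_A=2^{-n}\sum_{x:\text{ no sign is }0}w(x)\,\rho(z)^m .
\]
We have $T_A>0$ and $U_A\geq0$, and moreover $U_{A_*}>0$.

Both numbers can be computed in polynomial time. Each summand depends only on the
values of the frame and on how many pairs hold each of the boundedly many possible
values. There are polynomially many such descriptions. For each one, evaluate a
representative and multiply by a multinomial coefficient.

Consequently $Z_M(G')=p(\#\phi)$, where
\[
p(t)=\sum_i\tau_i(G)\prod_l\big(T_{A_{il}}+U_{A_{il}}\,t\big).
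\]
This polynomial is computable in polynomial time. It has nonnegative coefficients and
bounded degree, and it is not constant.

If $M$ has two rows, then $C$ is a single positive $2\times2$ block of rank two. By
Lemma~\ref{lem:good}(a) it is prime, so $p$ has degree one.
\end{proof}

\begin{Theorem}
Fix a finite set $\mathcal{F}$ of nonnegative rational tables. If $\mathcal{F}$ is
balanced, then $Z_\mathcal{F}$ is computable in polynomial time. Otherwise
$Z_\mathcal{F}$ is exactly hard, $\EQ[Z_\mathcal{F}]$ is $\CP$-complete, and
$\THR[Z_\mathcal{F}]$ is $\PP$-complete.
\end{Theorem}
\begin{proof}
The balanced case is \cite[Theorem 1]{CCL}. Otherwise, take an instance and a partition
of its variables whose matrix $M$ is not block-rank-one. Given a bipartite graph $G$,
create a copy of the first group for each left vertex, a copy of the second group for
each right vertex, and a copy of the third group for each edge. Put a copy of the
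instance on each edge. The resulting instance has value $Z_M(G)$. Now apply
Theorem~\ref{thm:matrix} and Proposition~\ref{prop:transfer}.
\end{proof}

\subsection{Specifications}

The algorithm for balanced specifications uses two known results.

The first is the Ramsey theorem for ordered structures \cite{AH,NR}. Fix a finite
relational vocabulary, a finite linearly ordered structure $K_0$, and integers $k,c$.
Then there is a finite linearly ordered structure $K$ with the following property. For
every $c$-coloring of the subsets of $K$ of size at most $k$, there is an induced copy
of $K_0$ in which the color of a subset depends only on its ordered isomorphism type.
Using this theorem to extract an operation on types is a method of Bodirsky, Pinsker and
Tsankov \cite{BPT}.

The second is due to Dyer and Richerby \cite{DR}; see also \cite[Lemma 4]{CCL}. Fix
finitely many relations on a finite set, all preserved by a \emph{Mal'tsev} operation,
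that is, a ternary operation $\mu$ with $\mu(x,y,y)=\mu(y,y,x)=x$. Consider a
conjunction of these relations on variables $y_1,\dots,y_l$. Relate two values of $y_i$
if they occur in two solutions that agree on $y_1,\dots,y_{i-1}$. This is an
equivalence relation on the values that $y_i$ takes in solutions. In polynomial time
one can decide whether a solution exists, compute the classes for every $i$, and find,
for each class, solutions with a common prefix $y_1,\dots,y_{i-1}$ in which $y_i$ takes
each value of the class.

\begin{Theorem}
Fix a quantifier-free specification $\bS$, with relations of any arities. If $\bS$ is
balanced, then $\mathsf{Pr}_\bS$ is computable in polynomial time. Otherwise
$\mathsf{Pr}_\bS$ is exactly hard, $\EQ[\mathsf{Pr}_\bS]$ is $\CP$-complete, and
$\mathsf{QINF}[\bS]$ is $\PP$-complete even with empty $\mathbf{E}$.
\end{Theorem}
\begin{proof}
Treat roots with probability $0$ or $1$ as constants. A \emph{world} is an assignment
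to the ground root atoms; every world now has positive probability. An atom is
\emph{inside} a set if all its arguments belong to that set. As there are no
quantifiers, a ground atom is determined by the root atoms inside its set of arguments.
To \emph{fix} root atoms means to add assignments for them to the query.

\emph{The unbalanced case.} Take $\bQ,U,W$ that violate balance. Let $c$ denote the
values of the root atoms inside $U\cap W$. Let $u$ and $w$ denote the values of the
remaining root atoms inside $U$ and inside $W$. The offending matrix is a direct sum,
over $c$, of the matrices $M_c(u,w)=\pr{\bQ\mid c,u,w}$ with positively rescaled rows
and columns. Choose $c$ such that $M_c$ is not block-rank-one.

Given a connected simple bipartite graph $G$ with an edge, keep one copy of $U\cap W$
and fix its root atoms to $c$. Create a copy of $U\setminus W$ for each left vertex, a
copy of $W\setminus U$ for each right vertex, and a copy of the other individuals for
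each edge. Impose a copy of $\bQ$ on each edge, and call the entire query $\bQ_G$.

Because $G$ is simple, the only root atoms shared by different edges lie inside copies
of $U$ or of $W$. Given the values of the atoms inside those copies, the edges are
independent, and each contributes an entry of $M_c$. The remaining weights are the
rational probabilities of $u$ and of $w$ at the vertices. Absorb them by repeating each
row and column of $M_c$ in proportion to its probability. The resulting matrix $M$ is
not block-rank-one, and $\pr{\bQ_G}$ is a known positive multiple of $Z_M(G)$. The
claims follow from Theorem~\ref{thm:matrix} and Proposition~\ref{prop:transfer}.

\emph{The balanced case} takes three steps. For a family $\mathcal{U}$ of sets of
individuals, let $\omega_\mathcal{U}$ list the values of the root atoms that are inside
some member.

\emph{Step 1: for all $\bQ$, $\mathcal{U}$ and $\mathcal{W}$, the matrix
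$M(u,w)=\pr{\omega_\mathcal{U}=u,\ \omega_\mathcal{W}=w,\ \bQ}$ is block-rank-one.}
The argument adapts the passage from local to global Mal'tsev conditions in \cite{FV}.
We use induction on $|\mathcal{U}|+|\mathcal{W}|$. If neither family has two members,
the claim is trivial or is the definition of balance. So assume, by symmetry, that
$\mathcal{U}=\{U_1,\dots,U_r\}$ with $r\geq2$.

First we prove that the support is rectangular. Let the worlds
$\omega^1,\omega^2,\omega^3$ satisfy $\bQ$, where $\omega^1,\omega^2$ agree on
$\mathcal{W}$ and $\omega^2,\omega^3$ agree on $\mathcal{U}$. We seek a world that
satisfies $\bQ$, agrees with $\omega^1$ on $\mathcal{U}$, and agrees with $\omega^3$ on
$\mathcal{W}$.

Glue two copies of the domain along $U_r$, and write $U_i'$ for the second copy of
$U_i$. Impose $\bQ$ on both copies. In the second copy, also fix the root atoms on
$\mathcal{W}$ as in $\omega^1$. The new query is satisfied by $(\omega^1,\omega^1)$,
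$(\omega^2,\omega^2)$ and $(\omega^3,\omega^2)$, where atoms inside neither copy are
set to false. The first two agree on the first copy of $\mathcal{W}$. The last two
agree on the $r-1$ sets $U_i\cup U_i'$, for $i<r$.

By induction we obtain worlds $\pi,\pi'$ of the original domain, both satisfying $\bQ$,
with these properties. They agree with each other on $U_r$, and with $\omega^1$ on
$U_1,\dots,U_{r-1}$. On $\mathcal{W}$, the world $\pi$ agrees with $\omega^3$ and
$\pi'$ agrees with $\omega^1$. Now fix the root atoms on $U_1,\dots,U_{r-1}$ as in
$\omega^1$. Apply the induction hypothesis, for $\{U_r\}$ and $\mathcal{W}$, to the
worlds $\omega^1,\pi',\pi$. This gives the desired world.

Next, take two columns $w,w'$ with the same nonempty support. Write a row as
$(u_1,u_2)$, where $u_1$ covers $U_1,\dots,U_{r-1}$ and $u_2$ covers $U_r$. Fixing
$u_1$ and using induction shows that, on this support, the ratio
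$M((u_1,u_2),w)/M((u_1,u_2),w')$ depends only on $u_1$. Summing out $u_2$ therefore
preserves the ratio. Induction for $\{U_1,\dots,U_{r-1}\}$ then shows that the ratio is
constant.

\emph{Step 2: a Mal'tsev operation.}
We can sum over the boundedly many values of the roots of arity zero, so regard these
as fixed. Let $k$ be the largest arity, and order the domain. The \emph{type} of a set
of $j$ individuals, for $1\leq j\leq k$, is the restriction of the world to that set,
with individuals renamed $1,\dots,j$ in order. An assignment to a ground atom restricts
the type of its set of arguments to one of finitely many unary relations.

View a triple of worlds on a common domain as one ordered structure. Choose such a
structure $K_0$ in which every triple of types of equal size occurs. Let
$K=(\omega^1,\omega^2,\omega^3)$ be given by the Ramsey theorem, with one color per
type. Let $\bQ$ contain all assignments that hold in all three worlds. Let
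$\mathcal{U}$ contain the sets on which $\omega^2,\omega^3$ agree, and $\mathcal{W}$
those on which $\omega^1,\omega^2$ agree. By Step 1, some world $\omega^4$ satisfies
$\bQ$, agrees with $\omega^1$ on $\mathcal{U}$, and agrees with $\omega^3$ on
$\mathcal{W}$.

Color each set by its type in $\omega^4$. On some copy of $K_0$, this type is a
function $\mu$ of the types in $\omega^1,\omega^2,\omega^3$. The choice of
$\mathcal{U}$ and $\mathcal{W}$ gives $\mu(x,y,y)=\mu(y,y,x)=x$. The choice of $\bQ$
shows that $\mu$ preserves the unary relations above. Since $\mu$ is read from a single
world, it commutes with restriction of types to subsets. On types of unequal sizes,
extend $\mu$ by any Mal'tsev rule.

\emph{Step 3: the algorithm.}
This step follows \cite[Section 5]{CCL}. Given a query $\bQ$, introduce variables
$y_1,\dots,y_l$ for the types of all nonempty sets of at most $k$ individuals.
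Constrain them to have the right sizes, to agree under restriction, and to satisfy
$\bQ$. The solutions correspond to the worlds that satisfy $\bQ$, and the probability
$F(y)$ of a solution is easy to compute. By Step 2, the result of Dyer and Richerby
applies. If there is no solution, return zero.

By Step 1, the joint distribution of $(y_1,\dots,y_{i-1})$ and $y_i$, given $\bQ$, is
block-rank-one. Hence the conditional probability of $y_i=v$, given $\bQ$ and a prefix,
is either zero or a number $t_i(v)$ that does not depend on the prefix. By the chain
rule, for any solution $y$, the total probability of the solutions that share its first
$i$ coordinates is
\begin{equation}\label{eq:mass}
F(y)\Big/\prod_{j>i}t_j(y_j).
\end{equation}
Compute $t_l,\dots,t_1$ in this order. For a class at position $i$, evaluate
Expression~(\ref{eq:mass}) on the solutions supplied for that class, and normalize the
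results to sum to one. This gives $t_i$ on the class. At the end,
Expression~(\ref{eq:mass}) with $i=0$ gives $\pr{\bQ}$. Each $t_i(v)$ is a ratio of
probabilities of events, so all numbers have polynomially many bits.
\end{proof}

\begin{Theorem}
There is a $\mathsf{DLLite^{nf}}$ specification $\bS$ such that $\mathsf{Pr}_\bS$ is
exactly hard under affine reductions, using only negative assignments. Hence
$\EQ[\mathsf{Pr}_\bS]$ is $\CP$-complete and $\mathsf{QINF}[\bS]$ is $\PP$-complete.
\end{Theorem}
\begin{proof}
Take roots $X(x)$ and $r(x,y)$, each with probability $1/2$, and the axioms
\[
Y(x)\defax X(x)\wedge\exists y: r(x,y),\qquad
Y'(x)\defax X(x)\wedge\exists y: r(y,x).
\]
Given a simple graph $G$ with $N$ vertices, use its vertices as the domain and orient
its edges arbitrarily. Let $\bQ$ set to zero all atoms of $Y$ and $Y'$, and all atoms
$r(u,v)$ such that $(u,v)$ is not an arc. For an arc, $r(u,v)$ is free if
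$X(u)=X(v)=0$, and must be zero otherwise. Thus $\pr{\bQ}=2^{-N-N^2}Z_M(G)$ with
$M=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Apply
Theorem~\ref{thm:matrix} and Proposition~\ref{prop:transfer}.
\end{proof}

\subsection{The permanent}

\begin{Theorem}
The permanent of $0/1$ matrices is exactly hard under affine reductions. Deciding
whether such a permanent equals a given integer, or whether two such permanents are
equal, is $\CP$-complete. Deciding whether it exceeds a given integer is
$\PP$-complete.
\end{Theorem}
\begin{proof}
We work with rational polynomials in commuting variables whose squares are zero. In
this algebra the series for the logarithm and the exponential terminate. Averaging over
signs, as in Glynn's formula \cite{Glynn}, gives
\[
\sum_{\epsilon\in\{\pm1\}^r:\ \prod_i\epsilon_i=1}\log\Big(1+\sum_{i=1}^r\epsilon_iy_i\Big)
=(-2)^{r-1}(r-1)!\;y_1\cdots y_r ,
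\]
because every shorter monomial cancels. Exponentiate and rescale $y_1$. For each
rational $c$, this writes $1+cy_1\cdots y_r$ as a product of factors of the form
$1+(\text{linear form})$. Any polynomial with constant term $1$ is a product of such
binomials, as one sees by expanding its logarithm. So it too is a product of factors
$1+(\text{linear form})$.

Now take $\phi$. For every two consecutive occurrences of a proposition, introduce
fresh variables $y_0,y_1$. If the earlier occurrence is given truth value $b$, it uses
$y_b$; if the later one is given truth value $b$, it uses $y_{1-b}$. Let $g_j$ be the
sum, over the assignments that satisfy clause $j$, of the product of the variables
used. Two linked occurrences use different variables exactly when their truth values
agree. Hence $\prod_j g_j$ is $\#\phi$ times the product of all these variables.

Introduce further variables $u_j,u_j'$ for $1\leq j\leq m$. Put $d_j=u_j-u_j'$ and
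$d_{m+1}=d_1$, and define
\[
P=\prod_{j=1}^m\big(1+d_jd_{j+1}g_j\big).
\]
Let $K$ be the total number of variables, and let $c_k$ be the sum of the coefficients
of degree $k$ in $P$. In the expansion of $P$, a nonempty proper subset of the clauses
contains some $d_j$ exactly once, so it contributes zero to every $c_k$. For the full
set, use $d_j^2=-2u_ju_j'$ and recall that $m$ is even. We get $c_0=1$,
$c_K=2^m\#\phi$, and $c_k=0$ for all other $k$.

Up to renaming variables, the factors of $P$ come from a fixed finite list. By the
first paragraph, we can write $P=\prod_i(1+\sum_v B_{iv}\,v)$, where $v$ ranges over the
variables, there are $O(m)$ factors, and the $B_{iv}$ come from a fixed finite set of
rationals. Pad $B$ with zeros to an $N\times N$ matrix, with $N\geq K$. Then $c_k$ is
the sum of the permanents of the $k\times k$ submatrices of $B$. Let $J$ be the
all-ones matrix, and choose a fixed rational $\delta>0$ so small that $J+\delta B$ is
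positive. Expanding,
\[
\operatorname{per}(J+\delta B)=\sum_k (N-k)!\,\delta^kc_k
=N!+(N-K)!\,\delta^K2^m\cdot\#\phi .
\]

Multiply the matrix by a fixed common denominator, and view it as a bipartite graph
with bounded positive integer weights. Replace each edge of weight $w$ by $w$
internally disjoint paths with three edges. This preserves the weighted number of
perfect matchings, and yields a $0/1$ matrix. We have obtained an affine reduction.

Proposition~\ref{prop:transfer} gives the claims about a given integer, since a
rational target is easily replaced by an integer one. A $0/1$ matrix with any
prescribed nonnegative integer permanent can be built in polynomial time
\cite[Theorem 3.1]{CPak}, so testing equality of two permanents is $\CP$-hard. It
belongs to $\CP$, as does every test of equality between two functions in $\SP$
\cite{FFK}.
\end{proof}

\end{document}
```

Typesetting correction: in the proof of Lemma 5, `\beg{cases}` should read `\begin{cases}`.
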